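# THE WORST-CASE ERROR OF HYBRID METHODS FOR NONEXPANSIVE SEMIGROUPS WITH A PRESCRIBED CLUSTER SET OF TIMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the conditions on the sampling times in the hybrid method of Katchang and Kumam can be relaxed, in terms of the set $K$ of cluster points of the times. Consider $d$-parameter nonexpansive semigroups in Hilbert space and a nonempty closed set $K\subset(0,\infty)^d\cup\{0\}$. The method finds the nearest solution for all consistent data and all times with cluster set $K$ if and only if $K$ is not covered by finitely many proper closed subgroups of $\mathbb R^d$. When only the semigroup is present, the worst-case relative asymptotic error is exactly $\tau^{-1/2}$, where $\tau$ is the corresponding fractional covering number. The times in our examples may be unbounded, but they are bounded and slowly varying if $K$ is compact and connected. For $d=1$ and bounded times, the full method always succeeds exactly when $K$ is infinite, or omits $0$ and contains two incommensurable numbers.

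**Key Words and Phrases:** Hybrid method, shrinking projection method, nonexpansive semigroup, variational inequality, worst-case error, fractional covering, Lorentz group.

**2020 Mathematics Subject Classification:** 47H09, 47H20, 47J25, 93B05.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. For $F:C\times C\to\mathbb R$ and $G:C\to H$, put
$$GEP(F,G)=\{x\in C: F(x,y)+\langle Gx,y-x\rangle\ge0\ \ \forall y\in C\},\qquad VI(C,G)=GEP(0,G).$$
Write $\mathbb R^d_+=[0,\infty)^d$. A *$d$-parameter nonexpansive semigroup* is a family $\mathcal S=\{S(t):t\in\mathbb R^d_+\}$ of nonexpansive self-mappings of $C$ with $S(0)=I$, $S(s+t)=S(s)S(t)$ and continuous orbits. Its common fixed point set is $\operatorname{Fix}\mathcal S$. Given also $A,B:C\to H$, we seek the point nearest to $x_0\in H$ in
$$\Omega=\Omega_0\cap\operatorname{Fix}\mathcal S,\qquad \Omega_0=GEP(F,G)\cap VI(C,A)\cap VI(C,B).$$

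The hybrid method goes back to Haugazeau [7]; see also [2]. In 2003, Nakajo and Takahashi [12] applied it to integral means of a one-parameter semigroup. In 2007, He and Chen [8] replaced the means by single values $S(t_n)$. In 2008, Saejung [13] corrected their theorem and proved strong convergence when
$$\liminf_n t_n=0,\qquad \limsup_n t_n>0,\qquad t_{n+1}-t_n\to0. \tag{1.1}$$
He also treated the shrinking projection method of [17]. Chancelier [3] considered several semigroups under the same conditions.

In 2012, Katchang and Kumam [10] used (1.1) for the following scheme, which starts at $x_1=P_Cx_0$ and has $u_n\in C$:
$$\begin{cases}
F(u_n,y)+\langle Gx_n,y-u_n\rangle+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\forall y\in C,\\
v_n=P_C(u_n-\lambda_nBu_n),\qquad z_n=P_C(v_n-\beta_nAv_n),\\
y_n=\alpha_nu_n+(1-\alpha_n)S(t_n)z_n,\\
C_n=\{z\in C:\|y_n-z\|\le\|x_n-z\|\},\\
Q_n=\{z\in C:\langle x_n-z,x_0-x_n\rangle\ge0\},\\
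x_{n+1}=P_{C_n\cap Q_n}x_0.
\end{cases}\tag{1.2}$$
We call (1.2) the *full method*. The case $F=G=A=B=0$ is Saejung's scheme, which we call the *semigroup method*. In the *shrinking projection method*, the last three lines become
$$C_1=C,\qquad C_{n+1}=\{z\in C_n:\|y_n-z\|\le\|x_n-z\|\},\qquad x_{n+1}=P_{C_{n+1}}x_0.\tag{1.3}$$

These papers give sufficient conditions only. Necessary and sufficient conditions are known for Browder's implicit scheme, by Akiyama and Suzuki [1]. Suzuki [15] also proved that, for $d=1$,
$$\operatorname{Fix}\mathcal S=\operatorname{Fix}S(s)\cap\operatorname{Fix}S(s')\qquad(s,s'>0,\ s/s'\notin\mathbb Q),\tag{1.4}$$
and he treated several parameters in [14]. One might therefore expect (1.2) to converge whenever the cluster points of $\{t_n\}$ determine $\operatorname{Fix}\mathcal S$.

In this paper we show that this is false and find the correct criterion. The *cluster set* $K$ of $\{t_n\}\subset\mathbb R^d_+$ is the set of its subsequential limits in $\mathbb R^d$. Call $K$ *admissible* if it is nonempty, closed and contained in $(0,\infty)^d\cup\{0\}$. For $d=1$, every nonempty cluster set is admissible. For $\omega\in\mathbb R^d\setminus\{0\}$, let
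$$\Gamma_\omega=\{t\in\mathbb R^d:\langle\omega,t\rangle\in2\pi\mathbb Z\}.$$
Every proper closed subgroup of $\mathbb R^d$ lies in some $\Gamma_\omega$. Define
$$\kappa(K)=\sup\ \inf_{t\in K}\sum_{j:\,t\in\Gamma_{\omega_j}}a_j,\tag{1.5}$$
where the supremum is over finite families of vectors $\omega_j\ne0$ and weights $a_j>0$ with $\sum a_j=1$. Thus $1/\kappa(K)$ is a fractional covering number, and $\kappa(K)>0$ exactly when finitely many $\Gamma_\omega$ cover $K$.

For admissible $K$, we compute the supremum of the relative error
$$\limsup_n\|x_n-P_\Omega x_0\|\,/\,\|x_0-P_\Omega x_0\|\qquad(x_0\notin\Omega)\tag{1.6}$$
over all data satisfying the assumptions of Section 2 and all times with cluster set $K$. It equals $\sqrt{\kappa(K)}$ for the semigroup method. For the full method it is $0$ if $\kappa(K)=0$ and $1$ otherwise.

In particular, (1.1) can be replaced by the existence of infinitely many cluster points in a bounded interval. For bounded one-parameter times we also classify the finite cluster sets: $\{1,\sqrt2\}$ guarantees convergence of the full method, while $\{0,1,\sqrt2\}$ does not.

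## 2. Preliminaries

We keep the assumptions of [10], except for (1.1) and the boundedness of $C$. (In all our examples $C$ is bounded.) They are as follows.

- $\Omega\ne\emptyset$ and $0\le\alpha_n\le\sup_k\alpha_k<1$.
- $F$ vanishes on the diagonal, is monotone, is upper hemicontinuous in its first variable, and is convex and lower semicontinuous in its second.
- $G,A,B$ are inverse-strongly monotone with constants $\alpha,\beta,\lambda$. The steps $r_n,\beta_n,\lambda_n$ stay in compact subsets of $(0,2\alpha)$, $(0,2\beta)$, $(0,2\lambda)$, respectively.

The first lemma collects the standard part of the analysis; compare [2, 10].

**Lemma 2.1.** *Let $\{x_n\}$ be generated by (1.2) or (1.3) with arbitrary times. Put $x^*=P_\Omega x_0$ and $D=\|x_0-x^*\|$. Then $\|x_n-x_0\|$ increases to some $R\le D$, $x_{n+1}-x_n\to0$, and*
$$\limsup_n\|x_n-x^*\|^2\le D^2-R^2.\tag{2.1}$$
*If $t_{n_i}\to t$ and $x_{n_i}\rightharpoonup w$, then $w\in\Omega_0\cap\operatorname{Fix}S(t)$ and $\|w-x_0\|\le R$.*

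*Proof.* We have $u_n=T_{r_n}(I-r_nG)x_n$, where the resolvent $T_r$ of $F$ is firmly nonexpansive [4] and pointwise continuous in $r>0$ [16]. The three mappings that produce $u_n,v_n,z_n$ are averaged, uniformly in $n$. Their fixed point sets are the three sets defining $\Omega_0$. Hence, for some $\delta>0$ and all $z\in\Omega$,
$$\|y_n-z\|^2\le\|x_n-z\|^2-\delta\big(\|x_n-u_n\|^2+\|u_n-v_n\|^2+\|v_n-z_n\|^2\big).\tag{2.2}$$
By induction, $x_n$ is the projection of $x_0$ onto a closed convex set containing $\Omega$ and $x_{n+1}$. For $z$ in that set,
$$\|z-x_n\|^2\le\|z-x_0\|^2-\|x_n-x_0\|^2.$$
This gives the assertions up to (2.1). Moreover $\|y_n-x_n\|\le2\|x_{n+1}-x_n\|\to0$. So the three differences in (2.2) tend to zero, and $x_n-S(t_n)x_n\to0$.

Since $S(t_{n_i})w\to S(t)w$, we obtain $\liminf\|x_{n_i}-S(t)w\|\le\liminf\|x_{n_i}-w\|$. Opial's property gives $S(t)w=w$. Along a subsequence on which the steps converge, the same argument applies to the three averaged mappings and gives $w\in\Omega_0$. The bound on $\|w-x_0\|$ follows from weak lower semicontinuity. □

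By (2.1), $x_n\to x^*$ as soon as some point of $\Omega$ lies within distance $R$ of $x_0$.

The next lemma is related to the affine isometric action on limit sets found by Dafermos and Slemrod [5].

**Lemma 2.2.** *Suppose $0\in\operatorname{Fix}\mathcal S$. Let $Y=\bigcup_{t\in(0,\infty)^d}\operatorname{Fix}S(t)$ and $X=\overline{\operatorname{conv}}\,Y$. There is a strongly continuous orthogonal group $\{U(s):s\in\mathbb R^d\}$ on $H$ with $U(s)=S(s)$ on $X$ for $s\in\mathbb R^d_+$. The orthogonal projection $\Pi$ onto $\operatorname{Fix}U$ maps $X$ into $\operatorname{Fix}\mathcal S$.*

*Proof.* We use the fact that a coordinatewise nonincreasing, or nondecreasing, function on $\mathbb R^d$ with a period in $(0,\infty)^d$ is constant.

Let $w\in Y$ have period $t\in(0,\infty)^d$. For $s\in\mathbb R^d$ put $w(s)=S(s+kt)w$, where $k$ is any sufficiently large integer. The functions $\|w(s)\|$ and $\|w(s+u)-w(s)\|$ of $s$ are nonincreasing and periodic, hence constant.

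Take another $w'\in Y$. The function $f(s)=\langle w(s),w'(s)\rangle$ is nondecreasing. By the preceding paragraph, the inner products of the vectors $w'(s+kt)$, $k\in\mathbb Z$, depend only on the difference of the indices. These vectors therefore form an orbit of an orthogonal operator. By the mean ergodic theorem, their forward and backward Cesàro means have the same limit. Thus the monotone sequence
$$f(s+kt)=\langle w(s),w'(s+kt)\rangle$$
has equal limits at $\pm\infty$. So $f$ has period $t$ and is constant.

Each $S(u)$ therefore preserves inner products on $Y$, and it maps $Y$ onto $Y$. Extend it linearly to $\overline{\operatorname{span}}\,Y$ and by the identity on the orthogonal complement. These extensions generate a strongly continuous orthogonal group $U$ that preserves $Y$. The nonexpansive mapping $U(-u)S(u):C\to H$ fixes $Y$ pointwise, hence also $X$. Finally, for $w\in X$ the mean ergodic theorem gives $\Pi w\in\overline{\operatorname{conv}}\,U(\mathbb R^d)w\subset X$, so $\Pi w\in\operatorname{Fix}\mathcal S$. □

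**Lemma 2.3.** *Let $U$ be a strongly continuous orthogonal representation of $\mathbb R^d$, let $P_t$ be the projection onto $\operatorname{Fix}U(t)$, and let $c\perp\operatorname{Fix}U$. For every nonempty $K\subset\mathbb R^d$,*
$$\inf_{t\in K}\|P_tc\|^2\le\kappa(K)\|c\|^2.$$

*Proof.* Complexify, and let $\sigma$ be the spectral measure of $c$ given by Stone's theorem. It has mass $\|c\|^2$ and no atom at $0$. Also $\|P_tc\|^2=\sigma(t^\perp)$, where $t^\perp=\{\omega:\langle\omega,t\rangle\in2\pi\mathbb Z\}$.

Split off the atoms of $\sigma$, then the countably many lines of positive remaining mass, then the planes, and so on. This writes $\sigma$ as a countable sum of nonzero measures $\sigma_j$, each carried by an affine subspace $L_j\ne\{0\}$ and vanishing on its proper affine subspaces. Choose $\omega_j\in L_j\setminus\{0\}$.

The set $t^\perp$ is a countable union of affine subspaces. So $\sigma_j(t^\perp)>0$ implies $L_j\subset t^\perp$, and hence $t\in\Gamma_{\omega_j}$. Consequently
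$$\sigma(t^\perp)\le\sum_{j\le N,\ t\in\Gamma_{\omega_j}}\|\sigma_j\|+\sum_{j>N}\|\sigma_j\|.$$
Take the infimum over $t\in K$ and let $N\to\infty$. □

The lower bound rests on a controllability lemma. We use the following theorem of Di Scala and Olmos [6]: *a connected, not necessarily closed, Lie subgroup of $SO_0(n,1)$ that acts irreducibly on $\mathbb R^{n+1}$ is the whole group.* Reversing a recurrent flow, as we do at the end of the proof, is a classical device of control theory [9].

**Lemma 2.4.** *Regard $E=\mathbb C^k$ as a real Euclidean space. Let $b\in E$ have no zero coordinate, and let $0<\rho<\|b\|$. Let $\mathfrak a$ be a real space of matrices $M=\operatorname{diag}(i\chi_j(M))$ with $\dim\mathfrak a\ge2$, where the real linear forms $\chi_j$ are nonzero and distinct up to sign. On the sphere $\{x\in E:\|x\|^2=\langle x,b\rangle=\rho^2\}$ consider the vector fields*
$$V_M(x)=Mx+\frac{\langle Mx,b\rangle}{\|x-b\|^2}(x-b).\tag{2.3}$$
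*Let $\mathcal N\subset\mathfrak a$ be a neighbourhood of a matrix $M_0$ with $\|P_{\ker M_0}b\|>\rho$. Then, from each point, finite concatenations of forward trajectories of the fields $V_M$, $M\in\mathcal N$, reach a dense subset of the sphere.*

*Proof.* Put $\gamma=(\|b\|^2-\rho^2)^{-1}$ and $J=I-\gamma bb^{T}$, the transpose being taken over $\mathbb R$. Then $J^{-1}=I-\rho^{-2}bb^T$. The form
$$q(z)=\langle J^{-1}z,z\rangle=\|z\|^2-\rho^{-2}\langle z,b\rangle^2$$
has signature $(2k-1,1)$ and is preserved by $e^{sJM}$. Each null line of $q$ meets the sphere exactly once. On the sphere, $V_M(x)=JMx+\gamma\langle Mx,b\rangle x$ and $V_M(x)\perp b$. So the flow of $V_M$ is the action of $e^{sJM}$ on null lines.

We show that the operators $JM$ act irreducibly. The space $E_0=\mathfrak ab$ is orthogonal to $b$ and has dimension at least two. Since the matrices in $\mathfrak a$ commute,
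$$[JM,JM']z=\gamma\big(\langle z,M'b\rangle Mb-\langle z,Mb\rangle M'b\big).\tag{2.4}$$
Let $W\ne\{0\}$ be an invariant real subspace. If $W\perp E_0$, then $JM=M$ on $W$, so $W$ is $\mathfrak a$-invariant. Choose $M$ with the numbers $\chi_j(M)^2$ distinct and nonzero. The coordinate projections are polynomials in $M^2$, so $W$ contains a complex coordinate line. That line is not orthogonal to $Mb$, a contradiction.

Thus some $z\in W$ has a nonzero projection $z'$ onto $E_0$. By (2.4), $W$ contains every vector of $E_0$ orthogonal to $z'$. A second application of (2.4) gives $z'\in W$. Hence every nonzero invariant subspace contains $E_0$. The $q$-orthogonal complement of $W$ is invariant, and it cannot also contain $E_0$, because $q$ is positive definite on $E_0$. So $W=E$.

By [6], the exponentials $e^{JM}$, $M\in\mathfrak a$, generate $SO_0(q)$, which is transitive on null lines. Let $\mathcal H$ be the closed semigroup generated by $e^{sJM}$ with $s\ge0$ and $M\in\mathcal N$. The group $e^{sJM_0}$ fixes $b_0=P_{\ker M_0}b$, and $q(b_0)<0$. It is therefore relatively compact, so $e^{-sJM_0}\in\mathcal H$ for $s\geq 0$. For $M\in\mathfrak a$ and small $\varepsilon>0$, the Lie product formula applied to $\varepsilon M=(M_0+\varepsilon M)-M_0$ gives $e^{JM}\in\mathcal H$. Hence $\mathcal H=SO_0(q)$. □

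**One hybrid step.** Let $H$ be finite-dimensional and write $c=x_0$. For an iterate $x$ and its image $y$, put
$$p=x-c,\qquad g=y-x,\qquad Q(x)=\{z:\langle z-x,p\rangle\ge0\}.$$
Let $x^+$ be the projection of $c$ onto $Q(x)\cap\{z:\|y-z\|\le\|x-z\|\}$. It is the next iterate whenever it lies in $C$. We have $x^+=c+\mu p+\nu g$ with $\mu,\nu\ge0$, and
$$\tfrac14\|g\|^2\le\|x^+-x\|^2\le\|x^+-c\|^2-\|x-c\|^2.\tag{2.5}$$
The point $x^+$ is continuous in $(x,y)$ wherever $p,g\ne0$ and the two half-spaces have a common interior point.

Suppose that $p,g$ are independent, and let $g'$ be the component of $g$ orthogonal to $p$. The Karush–Kuhn–Tucker conditions give
$$x^+=x+\nu g',\qquad \nu=\frac{\|g\|^2}{2\|g'\|^2},\qquad \mu=1-\nu\frac{\langle g,p\rangle}{\|p\|^2},\tag{2.6}$$
provided this $\mu$ is nonnegative.

**Steering.** Let $\Phi_t$ denote the step with time $t$, acting on an invariant set of states. Given a set $\mathcal T$ of times, write $x\rightsquigarrow x'$ *using $\mathcal T$* if, for each neighbourhood of $x'$, some finite word of times from $\mathcal T$ maps a neighbourhood of $x$ into it. The following rules hold.

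- **(R1)** If $\Phi_t$ is continuous at $x$, then $x\rightsquigarrow\Phi_t(x)$ by the one-letter word $t$.
- **(R2)** The set of $x'$ with $x\rightsquigarrow x'$ is closed. The relation is transitive: a chain of relations is realized by concatenating words in the same order.
- **(R3)** Let $V$ be a smooth vector field on a submanifold $\mathcal M$ of states. Suppose that, for small $\theta>0$, $x\rightsquigarrow x_\theta\in\mathcal M$ with $x_\theta=x+\theta V(x)+O(\theta^2)$, locally uniformly in $x\in\mathcal M$. Then $x\rightsquigarrow x'$ for every $x'$ on the forward trajectory of $x$.

The first two rules are immediate. The third follows from (R2) and the convergence of Euler's method.

## 3. Main results

We first prove the upper bound and the matching examples. We then treat bounded one-parameter times and compare with the shrinking projection method.

### 3.1. The hybrid method

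**Theorem 3.1.** *Let the cluster set $K$ of $\{t_n\}$ be admissible.*

(i) *If $\kappa(K)=0$, the full method converges strongly to $P_\Omega x_0$.*

(ii) *The semigroup method satisfies*
$$\limsup_n\|x_n-P_\Omega x_0\|\le\sqrt{\kappa(K)}\,\|x_0-P_\Omega x_0\|.$$

*Proof.* If $K=\{0\}$, then $\kappa(K)=1$ and (2.1) suffices. Otherwise $K'=K\setminus\{0\}$ has $\kappa(K')=\kappa(K)$. Translate so that $P_\Omega x_0=0$, and take $X,U,\Pi$ from Lemma 2.2. For each $t\in K'$, Lemma 2.1 provides
$$w_t\in X\cap\Omega_0,\qquad U(t)w_t=w_t,\qquad\|w_t-x_0\|\le R.$$

(i) The set $X_0=\{z\in X\cap\Omega_0:\|z-x_0\|\le R\}$ is convex and weakly compact. Let $c$ be the element of least norm in $(I-\Pi)X_0$. Then
$$\|c\|^2\le\langle c,(I-\Pi)w_t\rangle=\langle P_tc,w_t\rangle\le2D\|P_tc\|\qquad(t\in K').$$
By Lemma 2.3, $c=0$. Thus some $z\in X_0$ equals $\Pi z$ and belongs to $\Omega$. Hence $R=D$, and (2.1) applies.

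(ii) Here $\Omega=\operatorname{Fix}\mathcal S$, so $\Pi w_t\in\Omega$. Put $c=(I-\Pi)x_0$, so that $\|c\|\le D$. Since $U(t)$ fixes $(I-\Pi)w_t$,
$$\begin{aligned}
R^2&\ge\|\Pi(w_t-x_0)\|^2+\|(I-\Pi)w_t-c\|^2\\
&\ge\|\Pi(w_t-x_0)\|^2+\|c\|^2-\|P_tc\|^2\\
&=\|\Pi w_t-x_0\|^2-\|P_tc\|^2\ \ge\ D^2-\|P_tc\|^2.
\end{aligned}$$
Lemma 2.3 gives $D^2-R^2\le\kappa(K)D^2$, and (2.1) finishes the proof. □

**Theorem 3.2.** *Let $K$ be admissible and $0<\rho_0<\sqrt{\kappa(K)}$. There exist a semigroup of linear isometries of the closed unit ball $C$ of a Euclidean space with $\operatorname{Fix}\mathcal S=\{0\}$, a unit vector $x_0$, and times with cluster set $K$, such that the semigroup method with $\alpha_n=0$ satisfies*
$$\|x_n\|>\rho_0\quad\text{for all }n.$$
*If $K$ is compact and connected, the times can be chosen bounded with $t_{n+1}-t_n\to0$.*

*Proof.* If $K\subset\Gamma_\omega$ for some $\omega$, take $S(t)=e^{i\langle\omega,t\rangle}$ on $\mathbb C$, $x_0=1$, and times in $K$ with cluster set $K$. The iterates are constant. For compact connected $K$, slowly varying times are obtained by concatenating closed chains in $K$ that become finer and denser. From now on, assume that $K$ lies in no $\Gamma_\omega$.

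Choose a family $(\omega_j,a_j)_{j\le N}$ whose value in (1.5) is $\rho_1^2$, with $\rho_1>\rho_0$. After merging terms, the $\omega_j$ are distinct up to sign. Set
$$H=\mathbb C^N,\quad M_t=\operatorname{diag}(i\langle\omega_j,t\rangle),\quad U(t)=e^{M_t},\quad S(t)=U(t)|_C,\quad x_0=c=(\sqrt{a_j})_j.$$
The space $E_t=\operatorname{Fix}U(t)$ consists of the coordinates $j$ with $t\in\Gamma_{\omega_j}$. For $t\in K$, the vector $b_t=P_{E_t}c$ satisfies $\|b_t\|\ge\rho_1$, with equality at some $t^*\in K$. Also $\rho_1<1$, since $K\not\subset\Gamma_{\omega_1}$.

Our set of states is the sphere $\Sigma=\{x:\langle x,x-c\rangle=0\}\subset C$, on which $\|x\|^2+\|x-c\|^2=1$. Let $x\in\Sigma$ and $y=Tx$ with $T$ unitary. The two constraints are then $\langle p,z\rangle\ge0$ and $\langle g,z\rangle\ge0$. They define a cone, so $x^+\in\Sigma$, and (2.5) reads
$$\tfrac14\|g\|^2\le\|x^+-x\|^2\le\|x\|^2-\|x^+\|^2.\tag{3.1}$$
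If $x\ne c$ and $g\ne0$, then $p,g$ are independent, because $\langle g,x\rangle<0=\langle p,x\rangle$. At such points the step is continuous in $(T,x)$. Put
$$\Sigma^*=\{x\in\Sigma:\|x\|<\rho_1\},\qquad\Sigma_\rho=\{x\in\Sigma:\|x\|=\rho\}.$$
By (3.1), $\Sigma^*$ is invariant. We shall move the iterate from one space $E_t$ to another with arbitrarily small loss of norm.

*Step 1: repeating a time.* Fix $t\in K$ and write $E=E_t$, $b=b_t$. On $\Sigma^*$ we have $\langle p,b\rangle=\langle x,b\rangle-\|b\|^2<0$. So
$$\Psi_t(x)=b-\frac{\langle b,P_Ep\rangle}{\|P_Ep\|^2}P_Ep\tag{3.2}$$
is continuous on $\Sigma^*$. For $x\in E\cap\Sigma^*$ we have $P_Ep=x-b$ and $\langle b,x-b\rangle=-\|x-b\|^2$, so $\Psi_t(x)=x$.

A step with time $t$ has $g\perp E$. It multiplies $P_Ep$ by $\mu$, which is nonzero because $x^+\in\Sigma^*$. Hence it preserves $\Psi_t$. If this step is repeated, (3.1) shows that all cluster points of the iterates lie in $E\cap\Sigma^*$. The iterates therefore converge to $\Psi_t(x)$. In particular,
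$$\|\Phi_t(x)-x\|^2\le\|x\|^2-\|\Psi_t(x)\|^2,$$
which proves continuity of $\Phi_t$ at the points of $E\cap\Sigma^*$ as well. Thus $\Phi_t$ is continuous on $\Sigma^*$, and $x\rightsquigarrow\Psi_t(x)$ using $\{t\}$.

*Step 2: small rotations.* Let $E,b,\Psi$ be as in Step 1. We also allow $E=H$, $b=c$, in which case (3.2) is the identity. Let $M$ be a diagonal imaginary matrix on $E$. Let $\mathcal T$ be a set of times, containing $t$ if $E\ne H$. Assume that, for all small $\theta>0$, some $T\in\overline{U(\mathcal T)}$ agrees with $e^{\theta M}$ on $E$. We claim that, using $\mathcal T$, one can steer along every forward trajectory of the field (2.3) in $E\cap\Sigma^*$.

We need only consider the open subset of $E\cap\Sigma^*$ where $V_M\ne0$. The vector $V_M(x)$ is the component of $Mx$ orthogonal to $P_Ep=x-b$, so $Mx$ and $p$ are independent there. The step with $T$ has $g=\theta Mx+O(\theta^2)\in E$. Formula (2.6) applies with $\mu=1+O(\theta)$ and $\nu=\nu_0(x)+O(\theta)$, where $\nu_0$ is smooth and positive. Hence $P_E(x^+-c)=\mu(x-b)+\nu g$ is a positive multiple of
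$$x-b+\theta\nu_0(x)V_M(x)+O(\theta^2).$$
Since $V_M(x)$ is orthogonal to both $x$ and $b$, formula (3.2) gives
$$\Psi(x^+)=x+\theta\nu_0(x)V_M(x)+O(\theta^2),$$
locally uniformly in $x$. By continuity in $(T,x)$ and Step 1, $x\rightsquigarrow x^+\rightsquigarrow\Psi(x^+)$. The claim follows from (R3), since the factor $\nu_0$ only changes the speed.

*Step 3: a tour of $K$.* Fix $0<\rho<\rho_1$, a finite set $K_0\subset K$ and a small $\varepsilon>0$. Each set $E_t\cap\Sigma_\rho$, $t\in K$, is nonempty. At its points $\Phi_t$ is continuous and does not move the state, so (R1) lets us insert the time $t$ there. We now steer from any point of $E_{t^*}\cap\Sigma_\rho$ back to this set, using every time in $K_0$ on the way.

(a) *General $K$.* Let $\mathfrak a$ be the Lie algebra of the torus $\overline{U(\mathbb R^d)}$. It contains every $M_v$, so its coordinate forms are nonzero and distinct up to sign. If $\dim\mathfrak a=1$, then $\omega_j=n_j\omega$ for some $\omega$ and nonzero integers $n_j$. This would give $K\subset\Gamma_{n_1\cdots n_N\omega}$, which we have excluded. So $\dim\mathfrak a\ge2$.

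Let $\mathbf 1=(1,\dots,1)$. There are integers $k_i\to\infty$ with $U(k_i\mathbf 1)\to I$. Hence $\mathcal T=\{s\in\mathbb R^d_+:|s|\ge1/\varepsilon\}$ has dense image in the torus. Apply Step 2 with $E=H$, Lemma 2.4 with $M_0=0$, and (R2). They show that any point of $\Sigma_\rho$ can be steered to any other using $\mathcal T$. This gives a tour in which every time lies in $K$ or has norm at least $1/\varepsilon$.

(b) *Compact connected $K$.* Take $\varepsilon\max_j|\omega_j|<2\pi$. Call $t,t'\in K$ adjacent if $|t-t'|<\varepsilon$ and one of $E_t,E_{t'}$ contains the other. Since the $\Gamma_{\omega_j}$ are closed, $E_{t'}\subset E_t$ for all $t'$ near $t$. By connectedness, there is a finite chain of adjacent points from $t^*$ to $t^*$ that passes through all of $K_0$.

For adjacent $t,t'$, we steer from any point of $E_t\cap\Sigma_\rho$ into $E_{t'}\cap\Sigma_\rho$ using times within $\varepsilon$ of $t$. There is nothing to do unless $E_{t'}\subsetneq E_t$. In that case $\langle\omega_j,t'-t\rangle$ vanishes for the coordinates of $E_{t'}\ne\{0\}$ and is nonzero for the other coordinates of $E_t$. Therefore $\mathfrak a=\{M_v|_{E_t}:v\in\mathbb R^d\}$ has dimension at least two. We use the times $t$ and $t+\theta v$ in Step 2.

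- If $t\in(0,\infty)^d$, every direction $v$ is available, and Lemma 2.4 applies with $M_0=0$.
- If $t=0$, the directions $v\in(0,\infty)^d$ are available. They give a neighbourhood of $M_0=M_{t'}$ in $\mathfrak a$. Since $\ker M_0=E_{t'}$ and $\|b_{t'}\|>\rho$, Lemma 2.4 applies again.

Insert each vertex of the chain as a time. The resulting tour begins and ends with $t^*$, stays within $\varepsilon$ of $K$, and has increments at most $2\varepsilon$.

*Step 4: the infinite sequence.* Call $x\in\Sigma^*$ *good* if $\|\Psi_{t^*}(x)\|>\rho_0$. Good states form an open subset of $\Sigma$ and have norm greater than $\rho_0$.

We first reach a good state. Repeat the time $t^*$, starting from $c$. Then $P_{E_{t^*}}p$ remains zero, so $b=b_{t^*}$ satisfies all the constraints. By (3.1), the iterates converge to $b$. Take $v\in(0,\infty)^d$ with $M_vb\ne0$, and let $T=U(t^*+\theta v)$ for small $\theta>0$. The step with $T$ is continuous at $b\ne c$. There $g\perp p$, so (2.6) gives $b^+=(b+Tb)/2\in E_{t^*}$. The norm of this point is slightly less than $\rho_1$, so it is good. Thus a finite word leads from $c$ to a good state.

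From a good state $x$, Step 1 steers to $\Psi_{t^*}(x)\in E_{t^*}\cap\Sigma_\rho$ for some $\rho\in(\rho_0,\rho_1)$. A tour then steers to another point of this set, which is good. Since goodness is open, a finite word of the kind described in Step 3, preceded by repetitions of $t^*$, takes $x$ to a good state.

Repeat this with $\varepsilon\to0$ and with sets $K_0$ increasing to a dense subset of $K$. The times have cluster set $K$. In case (b) they are bounded and their increments tend to zero. The norms $\|x_n\|$ are nonincreasing and good states occur infinitely often, so $\|x_n\|>\rho_0$ for all $n$. □

**Corollary 3.3.** *Let $K$ be admissible. The supremum of (1.6) over all data and all times with cluster set $K$ is $\sqrt{\kappa(K)}$ for the semigroup method. For the full method it is $0$ if $\kappa(K)=0$ and $1$ otherwise. If $K$ is compact and connected, the suprema are unchanged when the times are required to be bounded with $t_{n+1}-t_n\to0$.*

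*Proof.* Only the value $1$ remains to be proved. It is an upper bound by (2.1). In the example of Theorem 3.2 we have $\langle v_n,x_0\rangle=\|x_n\|^2\ge\delta:=\rho_0^2$. Replace $C$ by $C\times[0,\ell]$ and let the semigroup fix the new coordinate. Put $\beta_n=1$ and
$$A=I-P_\Delta,\qquad\Delta=\{(x,\zeta):\langle x,x_0\rangle+\delta\zeta/\ell\ge\delta\}.$$
The operator $A$ is $1$-inverse-strongly monotone, and the new solution set is $\{(0,\ell)\}$. Since $A$ vanishes at $(v_n,0)$, the iterates from $(x_0,0)$ are $(x_n,0)$. Their relative error is at least $\ell/\sqrt{1+\ell^2}$. Let $\ell\to\infty$. □

**Corollary 3.4.** *Let $K$ be admissible.*

(i) *Let $d=1$, and let $m\le\infty$ be the least number of groups $p\mathbb Z$, $p>0$, that cover $K$. Then $\kappa(K)=1/m$, so the worst-case error of the semigroup method is $1/\sqrt m$. The full method converges strongly to $P_\Omega x_0$ whenever $\{t_n\}$ has infinitely many cluster points in a bounded interval.*

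(ii) *Let $m\ge d\ge2$ and $K=\bigcup_{i\le m}[0,s_i]$, where any $d$ of the vectors $s_i\in(0,\infty)^d$ are independent. Then $\kappa(K)=(d-1)/m$.*

(iii) *If $d=2$ and $K$ contains a circular arc, then $\kappa(K)=0$.*

*Proof.* (i) The cases $m=1,\infty$ are clear. Otherwise, equal weights on a minimal cover give $\kappa\ge1/m$. The generators of such a cover are pairwise incommensurable, and each of its groups contains a nonzero point of $K$. No $\Gamma_\omega$ contains two of these $m$ points, so $\kappa\le1/m$. An infinite bounded set has $m=\infty$.

(ii) A group $\Gamma_\omega$ contains at most $d-1$ of the segments and meets the others in finite sets. Given a finite family, choose a point on each segment outside these finite sets, and average the sums in (1.5) over these points. This gives $\kappa\le(d-1)/m$. Equal weights on the normals to the hyperplanes spanned by $d-1$ of the $s_i$ give equality.

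(iii) Each $\Gamma_\omega$ meets the arc in a finite set. □

Under (1.1), $K$ contains an interval, so (i) includes [10, Theorem 3.1] and [13, Theorem 2.2]. In (ii), the failing times of Theorem 3.2 satisfy $\liminf|t_n|=0<\limsup|t_n|$ and $t_{n+1}-t_n\to0$, and their cluster set generates $\mathbb R^d$. The natural analogue of those theorems is therefore false for every $d\ge2$.

For $d=1$ and $2\le m<\infty$, Theorem 3.2 uses unbounded times. The next result covers bounded times. Its example uses a variational inequality to produce a Zeno effect in the sense of Misra and Sudarshan [11]: frequent projections confine an isometric motion to a subspace.

**Theorem 3.5.** *Let $d=1$ and let $K\subset[0,\infty)$ be nonempty and compact. The full method converges strongly to $P_\Omega x_0$ for all data and all bounded times with cluster set $K$ if and only if*

(a) *$K$ is infinite, or*

(b) *$0\notin K$ and $K$ contains two numbers with irrational ratio.*

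*In all other cases, the supremum of (1.6) over these data and times is $1$.*

*Proof.* Case (a) follows from Corollary 3.4. Suppose that $K$ is finite and (b) holds. Then $\operatorname{dist}(t_n,K)\to0$, and the point of $K$ nearest to $t_n$ changes its commensurability class infinitely often. Along a subsequence,
$$t_{n_i}\to s,\qquad t_{n_i+1}\to s',\qquad s/s'\notin\mathbb Q,\qquad x_{n_i}\rightharpoonup w.$$
Also $x_{n_i+1}\rightharpoonup w$. Lemma 2.1 and (1.4) give $w\in\Omega$, and convergence follows.

For the converse, a set $K\subset p\mathbb Z$ is covered by the constant example in Theorem 3.2 and the proof of Corollary 3.3. It remains to treat a finite set $K\ni0$ that lies in no $p\mathbb Z$.

*Step 1: the data.* Cover $K$ by groups $p_1\mathbb Z,\dots,p_m\mathbb Z$ with pairwise incommensurable generators, where $p_1\mathbb Z$ contains a nonzero $t^*\in K$. Adding groups if necessary, assume that $m$ is a power of two. Put
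$$\Lambda=\operatorname{diag}(2\pi/p_j),\quad H=\mathbb C^m\times\mathbb R^{m-1},\quad M(\xi,\eta)=(i\Lambda\xi,0),\quad U(t)=e^{tM}.$$
Regard $\mathbb R^m$, with standard basis $e_1,\dots,e_m$, as a subspace of the first factor. Take an orthonormal Hadamard basis $h_0,\dots,h_{m-1}$ of $\mathbb R^m$, with all entries $\pm m^{-1/2}$ and $h_0=c=m^{-1/2}(1,\dots,1)$.

Choose small, rationally independent numbers $\sigma_1,\dots,\sigma_{m-1}>0$. Since they are small, there are $\eta_l\in\mathbb R^{m-1}$ for which the vectors
$$f_l=(i\sigma_l\Lambda^{-1}h_l,\ \eta_l),\qquad1\le l<m,$$
are orthonormal. Let $P$ be the projection onto $L=\mathbb R^m\oplus\operatorname{span}\{f_l\}$. The operator $Z=PM|_L$ satisfies
$$Zc=0,\qquad Zh_l=\sigma_lf_l,\qquad Zf_l=-\sigma_lh_l.$$
In the Hadamard basis, the vectors $e_j$ have the same $h_0$-coordinate, and their other coordinates differ only in sign. By Kronecker's theorem,
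$$e_j\in\overline{\{e^{\tau Z}e_i:\tau\ge0\}}\qquad\text{for all }i,j.\tag{3.3}$$

Next, $L\cap\operatorname{Fix}U(t^*)=\mathbb Re_1$. Indeed, let $u+\sum\zeta_lf_l$ be fixed by $U(t^*)$, with $u\in\mathbb R^m$. Real and imaginary parts show that both $u$ and $\sum\zeta_l\sigma_lh_l$ lie in $\mathbb Re_1$. The second vector is orthogonal to $c$, so it is zero.

Let $C$ be the closed unit ball, and take
$$S(t)=U(t)|_C,\quad F=G=A=0,\quad B=I-P,\quad\lambda_n=1,\quad\alpha_n=\tfrac12,\quad x_0=c.$$
Then $\Omega_0=C\cap L$ and $\Omega=\{0\}$. Moreover $y_n=T(t_n)x_n$, where $T(t)=(I+U(t)P)/2$. The fixed space of $T(t)$ is $L\cap\operatorname{Fix}U(t)$, and $\|T(t)x\|<\|x\|$ outside it.

*Step 2: the states.* Let $\mathcal O=\{x:\langle x,c-x\rangle>0\}\subset C$. For $x\in\mathcal O\cup\{c\}$, the origin is interior to both constraint sets. Hence $x^+\in\mathcal O$ unless $x^+=x=c$. We take $\mathcal O$ as the set of states.

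Every $\Phi_t$ is continuous on $\mathcal O$. This needs proof only at a point $x=T(t)x$. For $0<\varepsilon<1$, the fixed point $z=(1-\varepsilon)x$ is interior to $Q(x)$, so it satisfies both constraints at all $x'$ near $x$. By (2.5),
$$\|\Phi_t(x')-x'\|^2\le\|z-c\|^2-\|x'-c\|^2.$$
Let $x'\to x$ and then $\varepsilon\to0$.

*Step 3: motion inside $L$.* Let $x\in L\cap\mathcal O$. Then $Mx\ne0$, since $\Omega=\{0\}$, and $\langle Mx,p\rangle=\langle x,Zc\rangle=0$. By (2.6), a step with a small time $\theta$ gives
$$\Phi_\theta(x)=x+\tfrac\theta4Mx+O(\theta^2).$$
For $x'$ near $x$, a step with time $0$ has $g=-\frac12Bx'$ and $\langle g,x'-c\rangle=-\frac12\|Bx'\|^2$. Thus
$$\Phi_0(x')=x'-\tfrac14Bx'+O(\|Bx'\|^2).$$
Repeating the time $0$ from $\Phi_\theta(x)$ therefore reduces the distance to $L$ geometrically. The iterates converge to a point
$$x+\tfrac\theta4Zx+O(\theta^2)\in L\cap\mathcal O.$$
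The estimates are locally uniform in $x$, and $e^{\tau Z}$ preserves $L\cap\mathcal O$. By (R2), (R3) and (3.3), for $0<s<m^{-1/2}$ and every $\varepsilon>0$,
$$se_1\rightsquigarrow se_2\rightsquigarrow\cdots\rightsquigarrow se_m\rightsquigarrow se_1\quad\text{using }[0,\varepsilon].\tag{3.4}$$
At $se_j$ we may insert every time in $K\cap p_j\mathbb Z$, since those steps fix $se_j$.

*Step 4: the infinite sequence.* For $0<s_0<m^{-1/2}$, call $x\in\mathcal O$ *good* if
$$\|x-c\|>\operatorname{dist}(c,\mathbb Re_1)\quad\text{and}\quad s_0e_1\in\operatorname{int}Q(x).$$
This is an open condition. It holds at $se_1$ for $s_0<s<m^{-1/2}$.

By Theorem 3.1(i), some sequence of times drives the iterates to $0$. A finite initial part of it leads to a state in $\mathcal O$ satisfying the first inequality. Fix $s_0$ so small that this state is good.

From any good state, repeat the time $t^*$. For some $s'$ slightly larger than $s_0$, the point $s'e_1$ satisfies all subsequent constraints. By (2.5), any cluster point of these iterates is a point $se_1\in\overline{\mathcal O}$ with
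$$\operatorname{dist}(c,\mathbb Re_1)<\|se_1-c\|\le\|s'e_1-c\|.$$
Hence $s_0<s<m^{-1/2}$. Combining this with (3.4), we obtain a finite word that leads to another good state, contains every element of $K$, and uses only times in $K\cup[0,\varepsilon]$.

Concatenate such words with $\varepsilon\to0$. The times are bounded and have cluster set $K$. Good states occur infinitely often, so $R\le\|s_0e_1-c\|<1$ and $\|x_n\|\ge1-R>0$ for all $n$. Finally,
$$\langle v_n,c\rangle=\langle x_n,c\rangle\ge\|x_n\|^2\ge(1-R)^2.$$
The construction in Corollary 3.3, with $B$ extended by zero in the new coordinate, now makes the relative error arbitrarily close to $1$. □

### 3.2. The shrinking projection method

For (1.3), the expectation suggested by Suzuki's theorems [14, 15] is correct. We record the short argument for comparison.

**Theorem 3.6.** *Let $K\subset\mathbb R^d_+$ be nonempty and closed. The method (1.3) converges strongly to $P_\Omega x_0$ for all data and all times with cluster set $K$ if and only if $K$ lies in no single $\Gamma_\omega$.*

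*Proof.* Necessity follows from the constant example in Theorem 3.2. For sufficiency, the sets $C_n$ are nested, so
$$\|x_k-x_n\|^2\le\|x_k-x_0\|^2-\|x_n-x_0\|^2\qquad(k\ge n).$$
Thus $x_n$ converges strongly to some $w$. By Lemma 2.1, $w\in\Omega_0$ and $S(t)w=w$ for $t\in K$.

The group generated by $K$ is dense in $\mathbb R^d$. If $u\in\mathbb R^d_+$ belongs to it, then $u+s=s'$ for some finite sums $s,s'$ of elements of $K$. Hence $S(u)w=S(u)S(s)w=w$. By continuity $w\in\Omega$, and (2.1) gives $w=P_\Omega x_0$. □

**Corollary 3.7.** *There are linear data on the unit ball of $\mathbb R^5$ and bounded times with cluster set $\{0,1,\sqrt2\}$ for which (1.3) converges to $P_\Omega x_0$, while the iterates of (1.2) have no limit.*

*Proof.* Use the linear example of Theorem 3.5 with $m=2$, together with Theorem 3.6. By Lemma 2.1 and (1.4), a limit of the iterates of (1.2) would lie in $\Omega=\{0\}$. But their norms are bounded below by a positive number. □

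**Remark 3.8.** These are worst-case results over all sequences with a given cluster set. They do not decide each individual sequence with $\kappa(K)>0$. For the semigroup method alone, with bounded one-parameter times, a finite cluster set containing $0$, and $m\ge2$, we have proved only the upper bound $1/\sqrt m$.
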